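\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\oX}{\overline{X}}
\newcommand{\us}{\underline{s}}
\numberwithin{equation}{section}

\begin{document}
\title[Existence and uniqueness for continuous-time GP dynamics]{A short proof of existence and uniqueness for continuous-time Gaussian process dynamical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unknown dynamics, such as those of a gene regulatory network, can be modelled by a stochastic differential equation whose drift is a Gaussian process. Aalto, Viitasaari, Ilmonen, Mombaerts and Gon\c{c}alves stated that this equation has a unique solution under a quadratic bound on the covariance. We give a short, self-contained proof. A union bound on dyadic grids makes the Picard map a contraction up to an exponentially small error. This one inequality yields existence, uniqueness and non-explosion. The argument avoids a conditioning step in the original proof, which we show to be invalid. Finite moments and convergence of the Euler discretisation follow from the same inequality.
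\end{abstract}

\maketitle

\section{Introduction}

The laws by which genes regulate each other are seldom known, and they have to be learned from short and noisy time series. A Bayesian approach is to describe the expression levels by
\[
dx=f(x)\,dt+dw
\]
and to give the dynamics function $f$ a Gaussian process prior. This is the continuous-time Gaussian process dynamical model (GPDM) of Aalto et al.\ \cite{Aalto}, on which their network inference method BINGO is built. The main theorem behind the model, \cite[Theorem~2.1]{Aalto}, asserts that the trajectory $x$ exists and is unique.

Two things stand in the way of the textbook proof. First, the assumption of \cite{Aalto} makes $f$ Lipschitz continuous in mean square, but its realisations need not be even locally Lipschitz (Example~\ref{ex:rough}). Second, a mean square bound at fixed points does not transfer to points that depend on $f$. The proof in \cite{Aalto} makes this transfer for the Picard iterates, and the resulting recursion is false in general (Example~\ref{ex:cond}). That proof also contains no separate argument for uniqueness.

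In this article, we take probabilities only at deterministic grid points and then argue with $\omega$ fixed. On a grid of mesh $2^{-j}$ and radius $2^j$, the Lipschitz constant of $f$ is $O(\sqrt j)$. Solving the equation therefore amplifies errors by a factor $e^{O(\sqrt j)}$. This factor is too small to carry a trajectory out to radius $2^j$, and too small to make a rounding error of size $2^{-j}$ matter.

We know of no other proof written for this theorem, but one can be assembled from classical results. Dudley's entropy bound \cite{Dudley} gives a local modulus of continuity of order $h\sqrt{\log(1/h)}$. Carath\'eodory's theorem then gives a local solution, Osgood's criterion \cite{Osgood} gives uniqueness, and a growth estimate excludes explosion; see \cite[Section~2]{FZ} for the deterministic steps in the autonomous case. Convergence of Picard iterates under Osgood's condition goes back to Wintner \cite{Wintner}. The work closest to our argument is that of Bahlali, Hakassou and Ouknine \cite{BHO}, who assume that a deterministic drift satisfies
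\[
|b(x)-b(z)|\le C\log N\,\big(|x-z|+N^{-\mu}\big),\qquad |x|,|z|\le N.
\]
They deduce pathwise uniqueness, while existence comes from the theorems of Skorokhod and Yamada--Watanabe. Our Lemma~\ref{lma:grid} is an estimate of this form, proved by Kolmogorov's dyadic chaining, and our weighted norms are those of Bielecki \cite{Bielecki}. The simplification comes from letting this one estimate do all the work, by measuring the $j$th Picard iterate in the norm belonging to the $j$th grid.

Section~\ref{sec:GPDM} contains the proof, which consists of Lemma~\ref{lma:grid} and Theorem~\ref{thm:main}, followed by the basic properties of the solution. Section~\ref{sec:Euler} applies the same estimate to the Euler discretisation. The examples are collected in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} compares the approaches.

\section{Continuous-time Gaussian process dynamical models}\label{sec:GPDM}

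Fix $T>0$ and consider the equation
\begin{equation}\label{eq:sde}
x_t=x_0+\int_0^t f(u_s,x_s,\omega)\,ds+w_t,\qquad t\in[0,T],
\end{equation}
in $\mathbb{R}^n$. Here $x_0$ is Gaussian, $u$ is a smooth deterministic input, and $w$ is a Brownian motion with covariance matrix $Q$. Each component $f_i$ is a centred Gaussian field with covariance $\Ex f_i(u,x)f_i(v,z)=k_i(u,v,x,z)$. We need no independence between these objects, and $Q$ may be singular.

We abbreviate $f_t(x)=f(u_t,x,\omega)$. On $\mathbb{R}^n$ we use the maximum norm $|\cdot|$, which only affects constants, and for paths we write $\|y\|=\sup_{t\le T}|y_t|$. To give the integral in \eqref{eq:sde} a meaning, $f$ is understood to be jointly measurable and continuous in $x$, with
\begin{equation}\label{eq:int}
\int_0^T|f_t(0)|\,dt<\infty\qquad\text{almost surely}.
\end{equation}
These conventions are implicit in \cite{Aalto}, and Remark~\ref{rmk:version} shows that they lose no generality. The hypothesis on the covariances is exactly that of \cite{Aalto}.

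\begin{assu}\label{ass:cov}
There are constants $L_1,\dots,L_n$ such that, for all $i$, $t$, $x$ and $z$,
\[
|k_i(u_t,u_t,x,x)-k_i(u_t,u_t,x,z)|\le L_i|x-z|^2 .
\]
\end{assu}

Fix $L>0$ with $L\ge\max_iL_i$, and define $c>0$ by $81^ne^{-c^2/(4L)}=\frac12$. All the probability that we need is in the following lemma.

\begin{lma}\label{lma:grid}
Under Assumption~\ref{ass:cov} there is a measurable process $K_t\in[0,\infty]$ with
\begin{equation}\label{eq:tail}
\Prob(K_t>\lambda)\le 2n\,e^{-\lambda^2/(4L)},\qquad \lambda\ge0,\quad t\in[0,T],
\end{equation}
such that for every integer $j\ge1$, with $\ell_j(t)=K_t+c\sqrt j$,
\begin{equation}\label{eq:lip}
|f_t(x)-f_t(z)|\le \ell_j(t)\big(|x-z|+7\cdot2^{-j}\big)\qquad\text{for all } |x|,|z|\le2^j.
\end{equation}
\end{lma}

\begin{proof}
The grid $D_j=\{a\in2^{-j}\mathbb{Z}^n:|a|\le2^j\}$ has at most $9^{nj}$ points. Put
\[
K_t=\sup_{j\ge1}\ \max_{a\ne b\in D_j}\left(\frac{|f_t(a)-f_t(b)|}{|a-b|}-c\sqrt j\right)^{+},
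\]
so that $f_t$ is $\ell_j(t)$-Lipschitz on $D_j$. By Assumption~\ref{ass:cov}, each component of $f_t(a)-f_t(b)$ is a centred Gaussian variable of variance at most $2L|a-b|^2$. A union bound gives
\[
\Prob(K_t>\lambda)\le\sum_{j\ge1}81^{nj}\cdot2n\,e^{-(\lambda^2+c^2j)/(4L)}=2n\,e^{-\lambda^2/(4L)}.
\]
Let $[x]_j$ be $x$ with each coordinate rounded down to $2^{-j}\mathbb{Z}$. If $|x|\le2^j$ and $k\ge1$, then $[x]_{j+k-1}$ and $[x]_{j+k}$ are points of $D_{j+k}$ at distance at most $2^{-j-k}$. Since $\ell_{j+k}\le(1+k)\ell_j$, telescoping gives
\begin{equation}\label{eq:tele}
|f_t(x)-f_t([x]_j)|\le\sum_{k\ge1}\ell_{j+k}(t)\,2^{-j-k}\le3\cdot2^{-j}\ell_j(t).
\end{equation}
The same holds for $z$, and $|f_t([x]_j)-f_t([z]_j)|\le\ell_j(t)(|x-z|+2^{-j})$. These three bounds add up to \eqref{eq:lip}.
\end{proof}

Inequality \eqref{eq:lip} holds at all points simultaneously, so it can be applied at points that depend on $f$. We can now prove the main theorem.

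\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:cov}, equation \eqref{eq:sde} has a unique solution. More precisely, for almost every $\omega$ exactly one continuous path satisfies \eqref{eq:sde}, and $x_t$ is a measurable function of $f$, $x_0$ and $(w_s)_{s\le t}$.
\end{thm}

\begin{proof}
By \eqref{eq:tail}, $\Ex\int_0^TK_t\,dt<\infty$. Discarding a null set, fix $\omega$ such that $K_t$ and $f_t(0)$ are integrable in $t$. For a continuous path $y$, let
\[
(\Phi y)_t=x_0+\int_0^tf_s(y_s)\,ds+w_t .
\]
This is again a continuous path, because \eqref{eq:lip} gives
\begin{equation}\label{eq:dom}
|f_s(y_s)|\le|f_s(0)|+(2^j+7)\ell_j(s)\qquad\text{if }\|y\|\le2^j.
\end{equation}
Define
\[
\rho_j(t)=\exp\Big(2\int_0^t\ell_j(s)\,ds\Big),\qquad
\|y\|_j=\sup_{t\le T}\frac{|y_t|}{\rho_j(t)},\qquad
\delta_j=2^{-j}\rho_j(T).
\]
Then $\|y\|_j\le\|y\|\le2^j\delta_j\|y\|_j$, and
\[
\delta_j=2^{-j}\exp\Big(2cT\sqrt j+2\int_0^TK_s\,ds\Big)\longrightarrow0 .
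\]
Since $\rho_j\ge1$ and $\int_0^t\ell_j\rho_j\,ds\le\frac12\rho_j(t)$, integrating \eqref{eq:lip} yields
\begin{equation}\label{eq:contr}
\|\Phi y-\Phi z\|_j\le\tfrac12\big(\|y-z\|_j+7\cdot2^{-j}\big)\qquad\text{if }\|y\|,\|z\|\le2^j .
\end{equation}

\emph{Uniqueness.} If $y$ and $z$ are fixed points of $\Phi$, then \eqref{eq:contr} gives $\|y-z\|_j\le7\cdot2^{-j}$ for all large $j$. Hence $\|y-z\|\le7\delta_j\to0$.

\emph{Existence.} Let $x^0\equiv0$, $x^{m+1}=\Phi x^m$ and $r=2\|x^1\|+7$. Take any $j$ with $r\delta_j\le1$; all large $j$ qualify. If $\|x^m\|_j\le r$, then $\|x^m\|\le2^j$, and \eqref{eq:contr} with $z=0$ gives
\[
\|x^{m+1}\|_j\le\|x^1\|+\tfrac12(r+7)=r .
\]
By induction, $\|x^m\|_j\le r$ and $\|x^m\|\le2^j$ for every $m$. We may therefore apply \eqref{eq:contr} $j$ times, starting from the pair $(x^m,x^0)$. This gives $\|x^{j+m}-x^j\|_j\le(r+7)2^{-j}$, and so
\[
\sup_{m\ge0}\|x^{j+m}-x^j\|\le(r+7)\delta_j\longrightarrow0 .
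\]
Thus the iterates converge uniformly to a path $x$, and $x=\Phi x$ by \eqref{eq:dom} and dominated convergence. Each iterate has the stated measurability, and hence so does the limit.
\end{proof}

\begin{rmk}\label{rmk:version}
Continuity in $x$ is only a choice of version. Suppose merely that $f_t(x)$ is measurable in $(t,\omega)$ for each $x$. The definition of $K_t$ and the bound \eqref{eq:tail} are unaffected. On $\{K_t<\infty\}$, the series in \eqref{eq:tele} shows that $\lim_jf_t([x]_j)$ exists for every $x$ and satisfies \eqref{eq:lip}. The limit is continuous in $x$, because $2^{-j}\ell_j(t)\to0$. Extended by zero on $\{K_t=\infty\}$, it is jointly measurable. It is a version of $f$, because $f_t([x]_j)\to f_t(x)$ in mean square.

Condition \eqref{eq:int} is necessary for \eqref{eq:sde} to make sense. Indeed, by \eqref{eq:lip}, $f_t(y_t)$ is integrable along a continuous path $y$ if and only if $f_t(0)$ is integrable. If the covariances are continuous, as for the Mercer expansion in \cite[Remark~2.1]{Aalto}, then $f$ is continuous in mean square. In that case a measurable version exists and \eqref{eq:int} is automatic.
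\end{rmk}

\begin{rmk}
If $f$ has a mean that is $L'$-Lipschitz in $x$, uniformly in $t$, apply Lemma~\ref{lma:grid} to the centred part and replace $c$ by $c+L'$ in $\ell_j$. The proof of Theorem~\ref{thm:main} is unchanged. This covers \cite[Remark~2.2]{Aalto} and the affine mean used in BINGO.
\end{rmk}

The proof also gives the properties stated in \cite[Theorem~2.2]{Aalto}. These require some bound in time, which is used tacitly there: if $f_t(x)=\xi t^{-3/4}$ with $\xi$ standard normal, then the solution is only $\frac14$-H\"older continuous.

\begin{thm}\label{thm:moments}
Let Assumption~\ref{ass:cov} hold, and let $k_i(u_t,u_t,0,0)$ be bounded in $t$ for each $i$. Then $\Ex\|x\|^p<\infty$ for all $p\ge1$, and $x$ is almost surely $\gamma$-H\"older continuous for every $\gamma<\frac12$.
\end{thm}

\begin{proof}
By Jensen's inequality and \eqref{eq:tail},
\begin{equation}\label{eq:delta}
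\Ex\delta_j^p\le2^{-jp}e^{2pcT\sqrt j}\sup_t\Ex e^{2pTK_t}\le C_p2^{-jp/2}.
\end{equation}
All moments of $r$ are finite, since $\|x^1\|\le|x_0|+\|w\|+\int_0^T|f_t(0)|\,dt$. We saw that $r\delta_j\le1$ implies $\|x\|\le2^j$. By the Cauchy--Schwarz inequality,
\[
\Prob(\|x\|>2^j)\le\Ex(r\delta_j)^p\le C_p'2^{-jp/2}
\]
for every $p$, which proves the first claim. By \eqref{eq:dom}, $t\mapsto f_t(x_t)$ is almost surely square integrable, so its integral is $\frac12$-H\"older continuous. The second claim now follows from the H\"older continuity of $w$.
\end{proof}

\section{Convergence of the discretised trajectory}\label{sec:Euler}

Let $\pi^M=\{0=\tau_0<\dots<\tau_M=T\}$ be partitions with mesh $|\pi^M|\to0$, and write $\us=\tau_{k-1}$ for $s\in[\tau_{k-1},\tau_k)$. The continuous Euler approximation $\oX^M$ is the fixed point of
\[
(\overline\Phi y)_t=x_0+\int_0^tf_{\us}(y_{\us})\,ds+w_t .
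\]
In \cite[Theorem~2.3]{Aalto} it is stated to converge with order one. That rate is false under Assumption~\ref{ass:cov} alone (Example~\ref{ex:rate}). We prove convergence without a rate, which is what \cite[Section~3]{Aalto} uses to justify the discretised distribution.

\begin{thm}\label{thm:Euler}
Let Assumption~\ref{ass:cov} hold, and let the covariances $k_i$ be continuous. Then $\Ex\|x-\oX^M\|^p\to0$ for every $p\ge1$.
\end{thm}

\begin{proof}
Define $\overline\rho_j$ and $\overline\delta_j$ as before, with $\ell_j(\us)$ in place of $\ell_j(s)$. Since $\overline\rho_j(\us)\le\overline\rho_j(s)$, inequality \eqref{eq:contr} holds for $\overline\Phi$ in the norm with weight $\overline\rho_j$. The preceding proofs then show that $\overline\delta_j$ satisfies \eqref{eq:delta} and that every moment of $\|\oX^M\|$ is bounded, uniformly in $M$. It is therefore enough to prove convergence in probability.

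Put $R_M=\|\Phi x-\overline\Phi x\|$ and $\theta_M=\sup_s|x_s-x_{\us}|$, so that $\theta_M\to0$ almost surely. If $\|x\|\le2^j$, we compare both $x_s$ and $x_{\us}$ with $[x_s]_j$ in \eqref{eq:lip} to get
\[
R_M\le(\theta_M+8\cdot2^{-j})\int_0^T\big(\ell_j(s)+\ell_j(\us)\big)ds+\sum_{a\in D_j}\int_0^T|f_s(a)-f_{\us}(a)|\,ds .
\]
The first integral has mean at most $C\sqrt j$. For fixed $j$, the mean of the finite sum tends to zero by continuity of the covariances. Hence
\[
\limsup_M\Ex(R_M\wedge1)\le\Prob(\|x\|>2^j)+C\sqrt j\,2^{-j}
\]
for every $j$, and so $R_M\to0$ in probability.

If $\|x\|,\|\oX^M\|\le2^j$, then \eqref{eq:contr} for $\overline\Phi$ gives $\|x-\oX^M\|\le(2^{j+1}R_M+7)\overline\delta_j$. The complementary event has probability at most $C2^{-j}$. By \eqref{eq:delta},
\[
\limsup_M\Ex\big(\|x-\oX^M\|\wedge1\big)\le C2^{-j/2},
\]
and we let $j\to\infty$.
\end{proof}

\section{Examples}\label{sec:examples}

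In this section $n=T=1$, and $\xi,\eta,\xi_l,\eta_l$ are independent standard normal variables. None of the proofs above depends on the examples.

\begin{exm}[Realisations need not be locally Lipschitz]\label{ex:rough}
Let
\[
f(x)=\sum_{l\ge1}l^{-1}2^{-l}\big(\xi_l\cos(2^lx)+\eta_l\sin(2^lx)\big).
\]
Assumption~\ref{ass:cov} holds with $L_1=\frac12\sum_ll^{-2}$. By Sidon's theorem \cite[Chapter~VI]{Zygmund}, a bounded periodic function whose Fourier series contains only the frequencies $\pm2^l$ has absolutely summable Fourier coefficients. If $f$ were locally Lipschitz, this would apply to $f'$ and give $\sum_l|\xi_l|/l<\infty$, an event of probability zero.
\end{exm}

\begin{exm}[Random arguments]\label{ex:cond}
Let $f(x)=\xi\cos x+\eta\sin x$. Its covariance $\cos(x-z)$ satisfies Assumption~\ref{ass:cov}. According to \cite[Corollary~2.1]{Aalto}, there is a constant $C$ such that
\[
\Ex\big(|f(x)-f(z)|\;\big|\;x,z\big)\le C|x-z|
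\]
for all random $x$ and $z$. Take $z=0$ and $x=\pi\mathbf 1_{\{\xi>N\}}$. On $\{\xi>N\}$ the left side exceeds $2N$ and the right side equals $C\pi$, so no such constant exists.

The recursion \cite[(2.4)]{Aalto} derived from that corollary,
\[
\Ex|x_t^{j+1}-x_t^{j}|\le C\int_0^t\Ex|x_s^{j}-x_s^{j-1}|\,ds,
\]
fails as well. Take $x_0=0$ and $Q=0$. By induction and the mean value theorem, $j!\,t^{-j}(x_t^j-x_t^{j-1})$ is bounded in absolute value by $(\xi^2+\eta^2)^{j/2}$ and tends to $\xi\eta^{j-1}$ as $t\to0$. By dominated convergence, the recursion would imply $\Ex|\eta|^j\le C\,\Ex|\eta|^{j-1}$ for every $j\ge1$. This is impossible, as $\eta$ is unbounded.
\end{exm}

\begin{exm}[No polynomial rate for the Euler scheme]\label{ex:rate}
Let $u_t=t$ and $f(u,x)=\xi g(u)$, where $g(u)=\sum_{l\ge1}l^{-2}\cos(2\pi2^lu)$. The covariance $g(u)g(v)$ is continuous, and Assumption~\ref{ass:cov} holds trivially. The $l$th cosine has integral zero. On the uniform partition with $M=2^m$, $m\geq1$, its Riemann sum is one if $l\ge m$ and zero otherwise. Therefore
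\[
|x_1-\oX_1^M|=|\xi|\sum_{l\ge m}l^{-2}\ge\frac{|\xi|}{\log_2M},
\]
which contradicts both bounds in \cite[Theorem~2.3]{Aalto}.
\end{exm}

\section{Discussion}\label{sec:discussion}

The existence and uniqueness theorem for the continuous-time GPDM holds under its original covariance assumption, and uniqueness holds among all continuous paths, adapted or not. The proof needs the Gaussian tail bound, one telescoping sum, and the iteration of \eqref{eq:contr}.

Compared with \cite{Aalto}, we use no conditioning, no moments of Gaussian suprema and no factorial induction. The classical route described in the introduction treats the modulus of continuity, growth at infinity, local existence, continuation, uniqueness and measurability as separate steps. Here a single family of grids controls both small and large distances, and the iterates converge on all of $[0,T]$ at once. No entropy theorem, compactness argument, stopping time or nonlinear comparison lemma is required.

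A rate for the Euler scheme requires regularity of the covariance in the input variable. Whether order one holds once such regularity is added to Assumption~\ref{ass:cov} is not settled here.

\begin{thebibliography}{9}

\bibitem{Aalto}
A.~Aalto, L.~Viitasaari, P.~Ilmonen, L.~Mombaerts and J.~Gon\c{c}alves,
\emph{Continuous time Gaussian process dynamical models in gene regulatory network inference}, arXiv:1808.08161. Published as \emph{Gene regulatory network inference from sparsely sampled noisy data}, Nature Communications \textbf{11} (2020), 3493. Our numbering and comments refer only to the arXiv version.

\bibitem{BHO}
K.~Bahlali, A.~Hakassou and Y.~Ouknine,
\emph{A class of stochastic differential equations with super-linear growth and non-Lipschitz coefficients}, arXiv:1502.04915.

\bibitem{Bielecki}
A.~Bielecki,
\emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires}, Bull. Acad. Polon. Sci. Cl.~III \textbf{4} (1956), 261--264.

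\bibitem{Dudley}
R.~M.~Dudley,
\emph{Sample functions of the Gaussian process}, Ann. Probab. \textbf{1} (1973), 66--103.

\bibitem{FZ}
S.~Fang and T.~Zhang,
\emph{Stochastic differential equations with non-Lipschitz coefficients: I. Pathwise uniqueness and large deviations}, arXiv:math/0311032.

\bibitem{Osgood}
W.~F.~Osgood,
\emph{Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy--Lipschitz'schen Bedingung}, Monatsh. Math. Phys. \textbf{9} (1898), 331--345.

\bibitem{Wintner}
A.~Wintner,
\emph{On the convergence of successive approximations}, Amer. J. Math. \textbf{68} (1946), 13--19.

\bibitem{Zygmund}
A.~Zygmund,
\emph{Trigonometric Series}, Vol.~I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
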